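# Fleet Sizing under Feedback Rebalancing: A Cut Formula for Arbitrary Station Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle sharing system that must serve every request needs more vehicles than its customers occupy on average. We ask how this excess depends on the station layout and the trip pattern when rebalancing may react to observed demand. We assume constant, balanced Poisson demand, metric travel times, destinations known at pickup, and no limit on empty trips. The answer is the value $\kappa$ of an explicit convex program with one constraint for each set of stations. When the confidence level is high enough for the given network, and demand is heavy enough for that confidence, $\kappa$ determines the optimal excess fleet and parking capacity within an absolute constant factor. This factor depends neither on the number of stations nor on their geometry. At every demand level, for confidence at least 99% and a horizon of at least three network diameters, $\kappa$ determines both quantities up to polylogarithmic factors and an additive term nearly linear in the number of stations.

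## I. Introduction

Users of a station-based sharing system expect a vehicle at their origin and a parking spot at their destination. Čáp, Vajna and Frazzoli [1] compute initial stocks and capacities that meet all such expectations over a given period with prescribed confidence. They fix the rebalancing plan in advance and then size each station separately. An operator who watches the stations can do better, because one station's reserve can protect its neighbors. How much better depends on distances: help takes time to arrive, and a vehicle driving empty serves nobody.

Fluid models identify the leading term of the required fleet [2], [3]. Closed queueing networks give finer estimates under static routing [4] and guarantees for static pricing [5]. Banerjee, Kanoria and Qian [6] find the best exponential rate at which state-dependent assignment can suppress lost demand when trips are instantaneous. For uniformly spread demand, spatial models give the safety capacity when customers wait for pickup [7] and the matching distance on a line [8]. None of these works determines the excess fleet under optimal rebalancing for a general layout with travel delays.

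This paper gives such a characterization for constant, balanced demand and metric travel times. We define a convex program whose value $\kappa$ bounds the excess fleet of *every* policy from below. A local policy matches the bound within an absolute constant at sufficiently high confidence and demand. A second policy comes within polylogarithmic factors, up to a nearly linear additive term, without these two restrictions. Square-root growth in demand is to be expected. The new content is its coefficient as a function of the network, which can receive comparable contributions from arbitrarily many spatial scales.

## II. Problem Statement

Let $X=\{1,\dots,k\}$, $k\ge2$, be the stations. The travel times $\eta_{ij}$ form a metric of diameter $D$. Requests of type $p=(o,d)$, $o\ne d$, arrive as independent Poisson processes with constant intensities $\lambda_p$. Types of zero intensity are discarded. A rental lasts $\eta_p=\eta_{od}$, and its destination is known at pickup. In sums over $p$, the letters $o$ and $d$ denote the ends of $p$.

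We assume that the types connect all stations. We also assume that demand is *balanced*: departures from and arrivals to station $i$ have the same total intensity $\lambda_i$. We call $(\eta,\lambda)$ a *network* and put
$$\Lambda=\sum_p\lambda_p,\qquad R=\sum_p\lambda_p\eta_p .$$
Thus $R$ is the mean number of rented vehicles at any time after $D$.

A *design* consists of initial stocks $v_i$, capacities $c_i\ge v_i$, and a policy. The policy may send any number of parked vehicles empty to other stations at any time, using past requests and independent randomness. An empty trip from $i$ to $j$ takes time $\eta_{ij}$.

As in [1], the system fails if a vehicle is demanded from an empty station or arrives at a full one. A design is *reliable* if it fails during $[0,T]$ with probability at most $z$. Throughout, $T\ge3D$ and $0<z\le1/4$.

**Problem 1.** Determine the smallest fleet $N^*=\min\sum_iv_i$ and the smallest total capacity $N^*_{\rm park}=\min\sum_ic_i$ over reliable designs.

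Since $N^*\le N^*_{\rm park}$, we bound the former from below and the latter from above. The letter $C$ denotes absolute constants, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

## III. Cut Model

Give each station a buffer $b_i>0$, each unordered pair of stations a rebalancing rate $r_{ij}\ge0$, and each type a number $\theta_p\ge0$. Write $b(S)=\sum_{i\in S}b_i$, and similarly for other vectors. Let $r(A,B)$ be the total rate between disjoint sets $A,B$, and let $r(\partial S)=r(S,X\setminus S)$. Put
$$\operatorname{cost}(r,\theta)=\sum_{i<j}r_{ij}\eta_{ij}+\sum_p\theta_p\lambda_p\eta_p .$$
We define $\kappa$ as the infimum of $b(X)+\operatorname{cost}(r,\theta)$ subject to the convex constraints
$$r(\partial S)\ \ge\sum_{p:\,d\in S}\lambda_p\Big(\frac1{b(S)}-\theta_p\Big)^+\qquad(\emptyset\ne S\subseteq X).\tag{1}$$

For intuition, a Brownian stock with variance rate $\Sigma$ and restoring drift $r$ exhausts a buffer $b$ with probability $e^{-2rb/\Sigma}$. In every district $S$, the product $b(S)r(\partial S)$ should therefore dominate the variance rate. Running a link ties up $r_{ij}\eta_{ij}$ vehicles. Finally, a short trip inside a large district barely disturbs that district. At the price $\theta_p\lambda_p\eta_p$, type $p$ drops out of all constraints with $b(S)\ge1/\theta_p$.

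Multiplying demand by $n$ multiplies $\kappa$ by $\sqrt n$. The constraint for $S=X$ forces $\theta_p\ge1/b(X)$, and the substitution $(sb,r/s,\theta/s)$ preserves (1) for all $s>0$. Hence every feasible triple satisfies
$$2\sqrt R\ \le\ \kappa\ \le\ 2\sqrt{b(X)\operatorname{cost}(r,\theta)} .\tag{2}$$

**Theorem 2.** Let $\zeta=\bar\Phi^{-1}\big(2z/\lfloor T/(3D)\rfloor\big)$. For every network,
$$N^*\ \ge\ R+\frac{\zeta-5/4}{\sqrt8}\,\kappa-2k-1 .$$
In particular, $N^*\ge R+\kappa/4-2k-1$ if $z\le0.01$.

*Proof.* Given in the Appendix. ∎

The proof follows a shortage that narrows over time. A large district is drained for a period too short for outside help to matter. The operator divides what remains among the subdistricts, and the worst supplied of these is drained next. The resulting recursion extends the two-level safety stock formula of Eppen and Schrage [9].

The nested districts come from the dual of (1), which is a moat packing in the sense of [10]. To make them nested we use uncrossing, a standard tool of network design [11], with weights suited to the function $1/b(S)$.

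## IV. Decoupled Method

Fix a feasible triple with objective at most $2\kappa$, and add $\lambda_p\theta_p$ to $r_{od}$ for each type $p$. This at most doubles the objective and makes the links of positive rate a connected graph.

A pickup and its return are the same random event seen at two times, and a controller that chases both can waste many vehicles. We therefore let each rental in progress be carried by a pool of stations, described by a probability vector $\pi_p$ on $X$.

**Proposition 3.** There are probability vectors $\pi_p\le16\,\theta_pb$ such that, for every $S\subseteq X$,
$$\sum_p\lambda_p\Big[\big(1_S(o)-\pi_p(S)\big)^2+\big(1_S(d)-\pi_p(S)\big)^2\Big]\le C\,b(S)\,r(\partial S).\tag{3}$$

*Proof.* Given in the Appendix. ∎

The pools are built on the cut clustering hierarchy of Flake, Tarjan and Tsioutsiouliklis [12]. The bound on $\pi_p$ says that each pool is large, and (3) says that the pools rarely straddle a weak cut.

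Put $\sigma_i^2=\sum_p\lambda_p\eta_p\pi_p(i)^2$. By Cauchy–Schwarz, $(\sum_i\sigma_i)^2\le16\,b(X)\sum_p\theta_p\lambda_p\eta_p$. We now multiply $b$ and $r$ by an absolute constant so that (3) holds with $C=1$. Then
$$b(X)+\sum_{i<j}r_{ij}\eta_{ij}+\sum_i\sigma_i\le C\kappa.\tag{4}$$

Let $W_p(t)$ be the number of type $p$ requests in $[0,t]$ minus its mean, with $W_p(t)=0$ for $t<0$. With $e_i$ the unit vectors, define
$$Y^{\rm dep}(t)=\sum_pW_p(t)(\pi_p-e_o),\qquad Y^{\rm arr}(t)=\sum_pW_p(t-\eta_p)(e_d-\pi_p),$$
$$Y=Y^{\rm dep}+Y^{\rm arr},\qquad Z(t)=\sum_p\big(W_p(t)-W_p(t-\eta_p)\big)\pi_p .$$
Let $U_i(t)$ count the empty vehicles dispatched to $i$ minus those dispatched from $i$. Let $E_i(t)$ count those still on their way to $i$. By balance, the stock vector up to the first failure is
$$V(t)=v-\sum_p\lambda_p\min(t,\eta_p)\,e_d+Y(t)+U(t)-Z(t)-E(t).$$
Suppose that, with probability at least $1-z$,
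$$|Y_i+U_i|+|Z_i|+E_i\le s_i\quad\text{on }[0,T]\text{ for all }i.\tag{5}$$
Then the choice
$$v_i=\Big\lceil\sum_{p:\,d=i}\lambda_p\eta_p+s_i\Big\rceil,\qquad c_i=v_i+\lceil s_i\rceil\tag{6}$$
keeps every $V_i$ in $[0,c_i]$. This design is reliable, and $\sum_ic_i\le R+2\sum_is_i+2k$.

To obtain (5), we separate departures from arrivals, as [1] does in its analysis. The *comparison policy* with speed $\alpha$ keeps two accounts, $Y^{\rm dep}+U^{\rm dep}$ and $Y^{\rm arr}+U^{\rm arr}$, where $U=U^{\rm dep}+U^{\rm arr}$. Each account $x$ has its own Poisson clock of rate $2\alpha r_{ij}$ on each link. When this clock rings, one vehicle is sent from the end with the larger ratio $x_i/b_i$ to the other end, and the move is booked to $x$. On a tie nothing happens. The rule is a relative of Scaled MaxWeight [6].

## V. Optimizing System Parameters

It remains to choose the speed and the margins $s_i$. In the next two statements demand is multiplied by $n$, while $R,\kappa,b,r,\pi,\sigma$ refer to the original network. Put $L=\log\big(T/(Dz)\big)$.

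**Theorem 4.** Every network has a threshold $L_0$ with the following property. If $L_0\le L\le n/L_0$, the comparison policy with speed $\alpha=\sqrt{nL}$ and margins
$$s_i=\alpha\Big(8b_i+9\sigma_i+16\sum_jr_{ij}\eta_{ij}\Big)$$
satisfies (5) with probability at least $1-z$.

*Proof.* Given in the Appendix. ∎

**Corollary 5.** There is an absolute constant $C$, and for every network a threshold $L_0$, such that whenever $L_0\le L\le n/L_0$,
$$\tfrac13\,\kappa\sqrt{nL}\ \le\ N^*-nR\ \le\ N^*_{\rm park}-nR\ \le\ C\,\kappa\sqrt{nL}.$$

*Proof.* In Theorem 2, $\zeta\ge\bar\Phi^{-1}(12e^{-L})=(1-o(1))\sqrt{2L}$ as $L\to\infty$. The upper bound follows from Theorem 4, (4) and (6). Increasing $L_0$ absorbs the terms linear in $k$. ∎

The threshold may be large. A centralized policy removes it at the price of logarithmic factors.

**Theorem 6.** Let $\ell=\log\big(k(2+\Lambda T)/z\big)$. For every network,
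$$N^*_{\rm park}\le R+C\ell^{5/2}\kappa+C\ell^3k .$$

*Proof.* Given in the Appendix. ∎

Although (1) has exponentially many constraints, the proof of Proposition 3 uses at most $2k-1$ of them. They are found from $(b,r)$ by minimum cut computations, so constraint generation can stop as soon as they hold.

## VI. Case Study: Three Layouts

We now evaluate $\kappa$ and compare feedback with plans fixed in advance. A *packing* is a family of weights $y_S\ge0$, $\emptyset\ne S\subseteq X$, such that the sets separating any two stations $i,j$ have total weight at most $\eta_{ij}$. Let $\lambda^{\rm in}(S)$ be the intensity of trips entering $S$. Let $\eta_i=\min_{j\ne i}\eta_{ij}$, and let MST be the length of a minimum spanning tree.

**Proposition 7.** For every network the following hold.

a) Every feasible triple and every packing satisfy $\operatorname{cost}(r,\theta)\ge\sum_Sy_S\lambda^{\rm in}(S)/b(S)$.

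b) $\sum_i\sqrt{2\lambda_i\eta_i}\le\kappa\le\sqrt{8\Lambda\,{\rm MST}}$.

c) A reliable design with a deterministic rebalancing plan has
$$\sum_iv_i\ge R+\big(\bar\Phi^{-1}(z)-\tfrac12\big)\sum_i\sqrt{\lambda_iT}-k .$$

*Proof.* Given in the Appendix. ∎

In the following examples all $\lambda_i$ equal a common value $\lambda$.

*A grid.* With spacing $\eta$, part b) places $\kappa$ between $\sqrt2\,k\sqrt{\lambda\eta}$ and $\sqrt8\,k\sqrt{\lambda\eta}$, however long the customers' trips are. Compared with part c), feedback replaces the horizon $T$ by the travel time to the next station.

*Nested districts.* Place $k=4^m$ stations in the plane at the points $\sum_{j=0}^{m-1}4^ju_j$, $u_j\in\{0,1\}^2$, with uniform demand. A district of level $j<m$ fixes $u_j,\dots,u_{m-1}$. It has $4^j$ stations and inflow at least $\frac34\lambda4^j$.

Stations whose highest differing digit is $j$ are at least $\frac234^j$ apart, so giving each level $j$ district the weight $4^{j-1}$ defines a packing. By Cauchy–Schwarz, each level contributes at least $\frac3{16}\lambda k^2/b(X)$ in part a). Since also ${\rm MST}\le\frac34mk$,
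$$\kappa=\Theta\big(k\sqrt{\lambda\log k}\big).$$
Both the fully pooled estimate $\sqrt R$ and the station-by-station estimate $\sum_i\sqrt{\lambda_i\eta_i}$ are $O(k\sqrt\lambda)$, so they miss by an unbounded factor.

*Equidistant stations.* If all travel times equal 1, no vehicle arrives anywhere before time 1. Inequality (7) below and the log-concavity of $\Phi$ give
$$1-z\le\Phi\Big(\frac{N^*+k-R}{k\sqrt\lambda}\Big)^k .$$
For fixed $z$ and $\lambda\ge1$, the excess fleet is thus $\Omega(\kappa\sqrt{\log k})$ as $k\to\infty$. Some logarithm is therefore needed in Theorem 6, and $L_0$ must depend on the network.

## VII. Conclusion

For constant, balanced demand on any travel-time metric, a single cut program governs the excess fleet under feedback. It is accurate within an absolute constant in the regime of Corollary 5, and within the bounds of Theorems 2 and 6 elsewhere. In that regime, treating departures and arrivals separately costs only a constant factor once the pools are chosen properly.

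We have not optimized the constants, and the best logarithmic factor at fixed confidence remains open. The characterization does not cover unbalanced or time-varying demand, both of which the model of [1] allows.

## Appendix

We use two classical tail bounds. Bohman's inequality [13] states that a Poisson variable $\Delta$ of mean $m>0$ satisfies
$$\mathbb P(\Delta\ge j)\ge\bar\Phi\big((j-m)/\sqrt m\big)\quad\text{for all integers }j.\tag{7}$$
Hence $\Delta+1-m$ stochastically dominates a centered normal variable of variance $m$.

Bernstein's maximal inequality concerns a weighted sum of independent compensated Poisson processes, with weights in $[-1,1]$ and final variance at most $w$. Its absolute value reaches $a$ with probability at most $2\exp(-a^2/(2w+2a/3))$.

### Proof of Theorem 2

**Step 1: a nested dual solution.** Fix $b>0$. By linear programming duality, the minimum of $\operatorname{cost}(r,\theta)$ subject to (1) equals the maximum over packings of
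$$H(y)=\sum_p\lambda_p\max\Big\{\sum_{S\ni d}\frac{w_S}{b(S)}:\ 0\le w_S\le y_S,\ \sum_{S\ni d}w_S\le\eta_p\Big\}.$$
The inner maximum also equals $\min_{\theta\ge0}\big[\theta\eta_p+\sum_{S\ni d}y_S\psi_\theta(1/b(S))\big]$, where $\psi_\theta(x)=(x-\theta)^+$.

Among optimal packings, choose one that minimizes the potential $\sum_Sy_S|S|(k+1-|S|)$. Then $y_X\le D$. We claim that any two sets in its support $\mathcal L$ are nested or disjoint.

Suppose $A,B\in\mathcal L$ are neither. Put
$$t=\frac{b(A\cap B)\,b(A\cup B)}{b(A)\,b(B)},\qquad\text{so that}\qquad1-t=\frac{b(A\setminus B)\,b(B\setminus A)}{b(A)\,b(B)} .$$
Decrease $y_A,y_B$ by a small $\varepsilon$. Increase $y_{A\cap B},y_{A\cup B}$ by $t\varepsilon$, and $y_{A\setminus B},y_{B\setminus A}$ by $(1-t)\varepsilon$. Each new pair separates any two stations at most as often as $A,B$ do, and has strictly smaller potential. It suffices to show that $H$ does not decrease.

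Direct calculation gives
$$\frac1{b(A)}=\frac t{b(A\cup B)}+\frac{1-t}{b(A\setminus B)},\qquad\frac1{b(A)}+\frac1{b(B)}=\frac t{b(A\cap B)}+\frac t{b(A\cup B)} .$$
For $d\in A\setminus B$, the first identity and convexity show that $\sum_{S\ni d}y_S\psi_\theta(1/b(S))$ does not decrease. The case $d\in B\setminus A$ is symmetric.

For $d\in A\cap B$, let $f$ be the affine function that agrees with $\psi_\theta$ at $x_1=1/b(A\cup B)$ and $x_2=1/b(A\cap B)$. Then $\psi_\theta\le f$ on $[x_1,x_2]$ and $f(0)\le0$. The second identity gives
$$\psi_\theta\big(1/b(A)\big)+\psi_\theta\big(1/b(B)\big)\le t\big(\psi_\theta(x_1)+\psi_\theta(x_2)\big)+2(1-t)f(0),$$
so the sum again does not decrease. This holds for all $\theta$, and the claim follows.

The *children* of $S\in\mathcal L$ are its maximal proper subsets in $\mathcal L$. Below, $\sum_A$ runs over them. Define
$$\tau_i^S=\sum_{B:\ i\in B\subseteq S}y_B,\qquad M_S=\sum_p\lambda_p\min(\tau_d^S,\eta_p),\qquad m_S=M_S-\sum_AM_A .$$
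The packing condition gives $|\tau_i^S-\tau_j^S|\le\eta_{ij}$ and $\tau_i^S\le2D$. Also,
$$m_S=\sum_{p:\,d\in S}\lambda_p\big[\min(\tau_d^S,\eta_p)-\min(\tau_d^S-y_S,\eta_p)\big].\tag{8}$$
The maximum defining $H$ is attained by filling the smallest sets first, which makes $w_S$ the bracket in (8). Therefore $H(y)=\sum_{S\in\mathcal L}m_S/b(S)$.

Finally, define recursively
$$g_S=\sqrt{m_S+\big(\textstyle\sum_Ag_A\big)^2}.$$
By induction, $g_S^2\ge M_S>0$.

**Step 2: a narrowing shortage.** A vehicle on the road is *due* at its destination at its arrival time. A parked vehicle is due at its station at the present time. Let $P_S(t)$ count the vehicles that, at time $t$, are due at some station $j$ strictly before $t+\tau_j^S$. Let $\nu_S<2|S|$ be the number of members of $\mathcal L$ contained in $S$, and put $\xi_S(t)=P_S(t)-M_S+\nu_S$.

We claim that, given any failure-free history up to $t$,
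$$\mathbb P\big(\text{failure by time }t+\max_j\tau_j^S\big)\ge\bar\Phi\big(\xi_S(t)/g_S\big).\tag{9}$$

Keep the deadlines $t+\tau^S_j$ fixed, and follow the set of vehicles due before their deadline until time $t'=t+y_S$. No vehicle joins this set. Indeed, a trip from $i$ to $j$ that starts at $u$ and satisfies $u+\eta_{ij}<t+\tau_j^S$ has $u<t+\tau_i^S$. At time $t'$ the set has $\sum_AP_A(t')$ members.

A request at time $u\in(t,t')$ removes a member if $o\in S$ and $u+\eta_p\ge t+\tau_d^S$. The number $\Delta$ of such requests is Poisson, and its mean is $m_S$. To see this, note that a type inside $S$ contributes its term in (8), and a type leaving $S$ contributes $\lambda_py_S$. A type entering $S$ has $\tau_d^S\le\eta_p$, so its term in (8) is $\lambda_py_S$. The entering and leaving totals agree by balance.

Put $G=\Delta+1-m_S$. If there is no failure by $t'$, then
$$\sum_A\xi_A(t')\le\xi_S(t)-G .$$
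If $S$ has no children, $G>\xi_S(t)$ forces a failure, and (7) gives (9). Otherwise some child has $\xi_A(t')/g_A\le(\xi_S(t)-G)/\sum_Ag_A$. By induction, the failure probability is at least
$$\mathbb E\,\bar\Phi\Big(\frac{\xi_S(t)-G}{\sum_Ag_A}\Big).$$
Replacing $G$ by a centered normal variable of variance $m_S$ can only decrease this expression, and turns it into the right side of (9).

**Step 3: buffers from the policy.** Take a reliable design with $N$ vehicles. Among $\lfloor T/(3D)\rfloor$ disjoint windows of length $3D$, one has failure probability at most $\bar\Phi(\zeta)\le1/2$, conditional on no earlier failure. Condition in this way, and shift time so that the window is $(-D,2D]$.

Let $I_j$ count the vehicles parked at or driving empty to $j$ at time 0. Set $I_j=0$ if a failure has occurred by then. Define $b_j=\mathbb EI_j+2$.

The number $Q$ of requests made by time 0 whose trips end after time 0 is Poisson with mean $R$. Since $Q>N$ forces a failure, (7) gives $N\ge R-1$. This proves the theorem if $\zeta\le5/4$, so assume $\zeta>5/4$. By (2),
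$$b(X)\le\mathbb E(N-Q)^++2k\le N-R+1+\tfrac12\sqrt R+2k\le N-R+\tfrac14\kappa+2k+1.\tag{10}$$

Apply Step 1 to this $b$. Let $Q_S$ count the requests made by time 0 whose trips end in $(0,\tau^S_d)$. It is Poisson with mean $M_S$. In the absence of failure,
$$\xi_S(0)\le I(S)+2|S|+(Q_S-M_S)^+ .$$
The right side is nonnegative and has mean at most $b(S)+g_S/2$. Since $\bar\Phi$ is convex on $[0,\infty)$, (9) and Jensen's inequality give $\bar\Phi(\zeta)\ge\bar\Phi(b(S)/g_S+1/2)$. Thus $b(S)\ge\zeta'g_S$ for all $S\in\mathcal L$, where $\zeta'=\zeta-1/2$.

Now $m_S\le2g_S(g_S-\sum_Ag_A)$, so the sum telescopes:
$$H(y)\le\frac2{\zeta'}\sum_{S\in\mathcal L}\Big(g_S-\sum_Ag_A\Big)=\frac2{\zeta'}\sum_{S\text{ maximal}}g_S\le\frac{2\,b(X)}{\zeta'^2}.$$
By (2), $b(X)\ge\zeta'\kappa/\sqrt8$. Together with (10) and $1/2+\sqrt8/4<5/4$, this proves the main bound. For $z\le0.01$ we have $\zeta>2$, which gives the last assertion. ∎

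### Proof of Proposition 3

**Step 1: clusters** (following [12]). For $\mu>0$, the function $\gamma_\mu(A)=r(\partial A)+\mu b(A)$ is submodular. Let $A_i^\mu$ be its smallest minimizer among the sets containing $i$.

If $j\in A=A_i^\mu$ and $\mu'\ge\mu$, then $A'=A_j^{\mu'}$ lies in $A$, because
$$\gamma_{\mu'}(A\cap A')-\gamma_{\mu'}(A')\le\gamma_\mu(A\cap A')-\gamma_\mu(A')\le\gamma_\mu(A)-\gamma_\mu(A\cup A')\le0 .$$
If $j\notin A=A_i^\mu$ and $i\notin A'=A_j^\mu$, the two sets are disjoint, because
$$\gamma_\mu(A\setminus A')+\gamma_\mu(A'\setminus A)\le\gamma_\mu(A)+\gamma_\mu(A')-2\mu b(A\cap A').$$

So the maximal sets $A_i^\mu$ partition $X$. We call them the *clusters of level $\mu$*, for $\mu\in\{2^j:j\in\mathbb Z\}$, and treat equal sets at different levels as different clusters. Each cluster is the union of its *children* at level $2\mu$. For large $\mu$ the clusters are singletons. For small $\mu$ the only cluster is $X$.

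Give each cluster $K$ of level $\mu$ a *seed* $i$ with $A_i^\mu=K$. Put $\gamma_K=\gamma_\mu(K)$ and $\epsilon_K=\mu b(K)/\gamma_K\le1$. Every child $A$ of $K$ satisfies
$$\gamma_A\le\gamma_{2\mu}(K)=(1+\epsilon_K)\gamma_K .\tag{11}$$
If $Q\subset K$ avoids the seed, then $\gamma_K\le\gamma_\mu(K\setminus Q)$, that is, $r(Q,X\setminus K)+\mu b(Q)\le r(Q,K\setminus Q)$. Hence
$$\mu b(Q)\le r(Q,K\setminus Q),\qquad\gamma_\mu(Q)\le2r(Q,K\setminus Q).\tag{12}$$

**Step 2: pools.** Each type starts *live*, with the probability vector $u_p=e_d$, and belongs to the clusters containing $d$. We process the levels in decreasing order. After a cluster $K$ is processed, its live types will have vectors supported in $K$ and will satisfy
$$\sum_{p\text{ live in }K}\lambda_pu_p\le8\gamma_Kb\quad\text{coordinatewise}.\tag{13}$$
At all sufficiently high levels (13) holds and the operations below change nothing, so we may start arbitrarily high. On reaching $K$, (11) gives (13) with an extra factor $1+\epsilon_K\le2$. We then perform two operations.

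*Closing.* If the live types in $K$ have total intensity above $4\gamma_Kb(K)$, those with $\theta_pb(K)>1/2$ form a *group* and cease to be live. By (1), the others have intensity at most $2\gamma_Kb(K)$, so the group has intensity above $2\gamma_Kb(K)$. Each member receives as $\pi_p$ the $\lambda$-weighted average of the group's vectors. Thus $\pi_p\le8b/b(K)\le16\theta_pb$.

*Mixing.* The types still live in $K$ have intensity at most $4\gamma_Kb(K)$. Replace their vectors by
$$(1-w_K)u_p+w_K\frac{b1_K}{b(K)},\qquad w_K=\frac{\epsilon_K}{\epsilon_K+1/2}\le2\epsilon_K .$$
Since $8(1+\epsilon_K)(1-w_K)+4w_K=8$, this restores (13).

As $\mu\to0$ we have $\gamma_\mu(X)\to0$, while $\theta_pb(X)\ge1$ for all $p$. So every type is eventually closed.

**Step 3: exceptional types.** Inequality (3) is trivial for $S=\emptyset$ and $S=X$. Fix any other $S$, and put $B=b(S)$ and $\varrho=r(\partial S)>0$. Let $\mu^*$ be the level in $[\varrho/B,2\varrho/B)$.

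Label a cluster 1 if its level is at least $\mu^*$ and its seed is in $S$. Otherwise label it 0. Let $Q_K$ be the set of stations of $K$ at which $1_S$ differs from the label of $K$. By (12),
$$\sum_{K\text{ of level }\mu}b(Q_K)\le\begin{cases}\varrho/\mu,&\mu\ge\mu^*,\\ B,&\mu<\mu^*.\end{cases}\tag{14}$$

Call a cluster $A$ a *switch* if its label differs from that of its parent $K$. If $K$ has level $\mu\ge\mu^*$, the seed of $A$ lies in $Q_K$, so $\gamma_A\le\gamma_{2\mu}(Q_K)\le4\varrho$ by (12). Otherwise $A$ has level $\mu^*$ and its seed is in $S$, so $\gamma_A\le\gamma_{\mu^*}(S)\le3\varrho$.

In both cases $A\subseteq Q_A\cup Q_K$. By (14), the buffers $b(A)$ of all switches sum to at most $2\sum_{\mu\ge\mu^*}\varrho/\mu+B\le5B$.

Call a type *exceptional* if it is still live after some switch containing it has been processed. By (13), the exceptional types have total intensity at most $160B\varrho$. For any other type, every cluster in which it is mixed or closed has label $1_S(d)$.

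**Step 4: the variance.** Use the norm $\|f\|^2=\sum_p\lambda_pf_p^2$, and let $\Pi$ be the orthogonal projection that averages over groups. Put $\chi_p=1_S(d)$, and let $f_p$ be the value of $u_p(S)$ when $p$ is closed. Then $\pi_p(S)=(\Pi f)_p$, and
$$\|\chi-\Pi f\|\le\|\chi-\Pi\chi\|+\|\chi-f\| .$$
Comparing $\chi$ on each group with the label of its closing cluster gives $\|\chi-\Pi\chi\|^2\le160B\varrho$. The exceptional types contribute at most the same amount to $\|\chi-f\|^2$.

Any other type satisfies $|\chi_p-f_p|\le\sum_Kw_Kb(Q_K)/b(K)$, summed over the clusters in which it was mixed. The terms of level $\mu$ form a vector of squared norm at most
$$\sum_K4\gamma_Kb(K)\Big(\frac{2\mu b(Q_K)}{\gamma_K}\Big)^2\le16\mu\Big(\sum_Kb(Q_K)\Big)^2 .$$
By (14), the norms of these vectors sum to at most
$$\sum_{\mu\ge\mu^*}\frac{4\varrho}{\sqrt\mu}+\sum_{\mu<\mu^*}4B\sqrt\mu\le C\sqrt{B\varrho}.$$
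This proves the destination part of (3).

A nonexceptional type with $d\in S$ is closed in a cluster $K$ of label 1. There $b(K)\le B+b(Q_K)\le2B$, so $\theta_p>1/(4B)$. Because $\lambda_p\theta_p$ was added to $r_{od}$,
$$\lambda^{\rm in}(S)\le160B\varrho+4B\sum_{p\text{ enters }S}\lambda_p\theta_p\le164B\varrho .$$
By balance, $\sum_p\lambda_p(1_S(o)-1_S(d))^2=2\lambda^{\rm in}(S)$. The triangle inequality now gives the origin part of (3). ∎

### Proof of Theorem 4

In this proof, $M$ and the constants in $O(\cdot)$ depend on the network but not on $n,T,z$. Put $\varepsilon=L/\alpha=\sqrt{L/n}\le L_0^{-1/2}$.

**The accounts.** Let $x$ be either account. In its own filtration it is a Markov process. Apart from the clocks, it makes compensated jumps $a_p=\pi_p-e_o$ or $a_p=e_d-\pi_p$ at rates $n\lambda_p$. In the arrival account, type $p$ starts only at time $\eta_p$.

Put $h_i=x_i/(\alpha b_i)$ and $\omega_i=b_i/\min_jb_j$. Choose an even $q\ge2$ with $\sum_i\omega_i\le2^q$, and define
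$$\Psi(h)=\Big(1+\sum_i\omega_ih_i^q\Big)^{1/q},\qquad\phi_i=\frac{\partial_i\Psi}{b_i}=\frac{(h_i/\Psi)^{q-1}}{\min_jb_j}.$$
The function $\Psi$ dominates $\max_i|h_i|$ and has bounded Hessian. The $\phi_i$ are ordered like the ratios $x_i/b_i$. Hölder's inequality gives $\sum_ib_i|\phi_i|\le2$.

Let ${\rm TV}=\sum_{i<j}r_{ij}|\phi_i-\phi_j|$. Write $\phi=\int_0^\infty(1_{\{\phi>u\}}-1_{\{\phi<-u\}})\,du$ and apply (3) to each level set. The Minkowski and Cauchy–Schwarz inequalities give
$$\sum_p\lambda_p\langle a_p,\phi\rangle^2\le\Big(\sum_ib_i|\phi_i|\Big){\rm TV}\le2\,{\rm TV}.$$

A bounded jump $a$ of $x$ changes $L\Psi$ by $\varepsilon\langle a,\phi\rangle+O(1/n)$. For a rebalancing move on link $ij$, $\langle a,\phi\rangle=-|\phi_i-\phi_j|$. Since $n\varepsilon^2=\alpha\varepsilon=L$, the generator $\mathcal G$ applied to $F=e^{L\Psi}$ satisfies
$$\frac{\mathcal GF}F\le\frac L2\sum_p\lambda_p\langle a_p,\phi\rangle^2-2L\,{\rm TV}+M(1+L\varepsilon)\le-L\,{\rm TV}+M(1+L\varepsilon).$$

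If $\Psi\ge2$, then $\sum_i\omega_i(h_i/\Psi)^q\ge1/2$, so $\max_i|h_i|/\Psi\ge1/4$. Since $\sum_ix_i=0$, the vector $\phi$ takes both signs. The links form a connected graph, so TV is then at least a positive constant of the network.

For large $L_0$ we conclude that $\mathcal GF\le0$ where $\Psi\ge2$, and that $\mathcal GF\le MLe^{2L}$ everywhere. Stop the process when $\Psi\ge4$. By Dynkin's formula, this happens by time $T$ with probability at most $(e^L+MLTe^{2L})e^{-4L}$. Outside these events for the two accounts, $|Y_i+U_i|\le8\alpha b_i$.

**Rentals in progress.** Use a time grid of mesh $\min_{i\ne j}\eta_{ij}$. Within a cell, $Z_i$ is its value at the left end plus the increments of two weighted sums of compensated Poisson processes. Each of these three terms has variance at most $n\sigma_i^2$. If $\sigma_i=0$ they vanish. Otherwise $\varepsilon\le\sigma_i$ for large $L_0$, and by Bernstein's inequality each reaches $3\alpha\sigma_i$ in absolute value with probability at most $2e^{-2L}$.

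**Empty trips.** Any interval of length $\eta_{ij}$ lies in some interval $[m\eta_{ij},(m+2)\eta_{ij}]$ with $m$ an integer. In the latter, the two clocks of link $ij$ ring $8\alpha r_{ij}\eta_{ij}$ times on average. If $r_{ij}>0$, they ring more than twice that often with probability at most $e^{-8\alpha r_{ij}\eta_{ij}/3}$, which is at most $e^{-2L}$ for large $L_0$. Outside these events, $E_i\le16\alpha\sum_jr_{ij}\eta_{ij}$.

Altogether, (5) fails with probability at most $ML(T/D)e^{-2L}=zMLe^{-L}$. This is at most $z$ for large $L_0$. ∎

### Proof of Theorem 6

Here all implied constants are absolute. We use two results on weighted graphs with $O(k)$ nodes.

* Every such graph has a random reweighted subgraph with unbiased weights and $O(k\log k)$ edges in expectation, which with probability at least $3/4$ preserves all cuts within a factor $1\pm\frac12$ [14].
* Every such graph has a family of $k^{O(1)}$ cuts with the following property. A zero-sum supply vector whose net amount on each of these cuts is at most the cut's capacity can be routed with congestion $O(\log k)$. These are the cuts of the decomposition trees in [15].

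By the first result and Markov's inequality, we may replace $r$ by twice a sampled subgraph with $O(k\log k)$ links, while keeping (3) and (4). We also increase every $b_i$ by $\sqrt\ell$.

**Blocks.** We split time dyadically, as in binary counting schemes [16]. A *block* is an interval $(m2^j/\Lambda,(m+1)2^j/\Lambda]\subseteq[0,T]$ with integers $m,j\ge0$. There are at most $2\Lambda T$ blocks, of $O(\ell)$ different lengths.

For a block $I$ of length $t$, give the links capacities $tr_{ij}$, and join each station $i$ to an extra node with capacity $b_i$. A nonempty $S\subseteq X$ then has cut capacity $\Gamma=b(S)+t\,r(\partial S)\ge\sqrt\ell$. By (3), the increments of $Y^{\rm dep}(S)$ and $Y^{\rm arr}(S)$ over $I$ have variance at most $\Gamma^2$.

By Bernstein's inequality, with probability at least $1-z/3$ these increments are $O(\sqrt\ell\,\Gamma)$ for all blocks and all cuts in the corresponding family. The increment of $Y$ over each block then has a decomposition
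$$Y_I=\rho_I+\operatorname{div}f_I,\qquad|\rho_I|\le\beta b,\qquad|f_I|\le\beta tr,\qquad\beta=O(\ell^{3/2}).$$
Here $f_I$ is a flow on the links and div denotes net inflow. The operator computes $f_I$ when $I$ ends, and sets $f_I=0$ if no such decomposition exists.

**The policy.** Put $\hat f_I=f_I-f_{I'}-f_{I''}$ if $I$ has halves $I',I''$, and $\hat f_I=f_I$ for a shortest block. During the next interval of length $t$, ship the flow $-\hat f_I$ at a constant rate. Each link then carries a total rate $O(\ell\beta r_{ij})$.

At any time, the flows $\hat f_I$ of all finished blocks sum to the flows $f_I$ of the maximal finished blocks. There are $O(\ell)$ maximal blocks, and they tile the past except for a remainder shorter than $1/\Lambda$. At most one shipment of each length is incomplete. Its full divergence is $\operatorname{div}\hat f_I=\rho_{I'}+\rho_{I''}-\rho_I$, or $Y_I-\rho_I$ for a shortest block.

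With probability at least $1-z/3$, every cell of the grid of mesh $1/\Lambda$ that meets $[0,T]$ contains $O(\ell)$ pickups and returns. Then $Y_i$ and $Z_i$ vary by $O(\ell)$ within a cell, and therefore $|Y_i+U_i|=O(\ell\beta b_i+\ell)$. With probability at least $1-z/3$, Bernstein's inequality also gives $|Z_i|=O(\sqrt\ell\,\sigma_i+\ell)$ at all grid points.

To move whole vehicles, dispatch one whenever the cumulative shipment in a direction of a link reaches an integer. This rounding, and the order of simultaneous events, change the stock at $i$ by $O(\deg i)$, where $\deg i$ is its number of links. Hence (5) holds with
$$s_i=C\Big(\ell^{5/2}\big(b_i+\sigma_i+\textstyle\sum_jr_{ij}\eta_{ij}\big)+\deg i\Big).$$
These margins sum to $O(\ell^{5/2}\kappa+\ell^3k)$, and (6) gives the design. ∎

### Proof of Proposition 7

a) Constraint (1) implies $r(\partial S)+\sum_{p\text{ enters }S}\lambda_p\theta_p\ge\lambda^{\rm in}(S)/b(S)$. Multiply by $y_S$, sum over $S$, and use the packing condition.

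b) The weights $y_{\{i\}}=\eta_i/2$ form a packing. By a), the objective is at least $\sum_i\big(b_i+\lambda_i\eta_i/(2b_i)\big)\ge\sum_i\sqrt{2\lambda_i\eta_i}$.

For the upper bound, take $b_i=\lambda_i$, $\theta_p=1/\Lambda$, and $r=1$ on a minimum spanning tree. This triple is feasible and has $\operatorname{cost}(r,\theta)={\rm MST}+R/\Lambda\le2\,{\rm MST}$. Now apply (2).

c) Let $V_i$ be the stock of station $i$ at time $T$, computed without regard to failures. Then $\sum_i\mathbb EV_i\le\sum_iv_i-R$, and $V_i<0$ implies a failure. The pickups at $i$ are Poisson with mean $\lambda_iT$. The returns are independent of them and have variance at most $\lambda_iT$.

Apply (7) to the pickups, and then Jensen's inequality as in Step 3 of the proof of Theorem 2. This gives
$$z\ge\bar\Phi\Big(\frac{(\mathbb EV_i+1)^+}{\sqrt{\lambda_iT}}+\frac12\Big).$$
Since $\bar\Phi^{-1}(z)>1/2$, we obtain $\mathbb EV_i+1\ge(\bar\Phi^{-1}(z)-\frac12)\sqrt{\lambda_iT}$. Summing over $i$ completes the proof. ∎
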